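# Learning Functional Continuum Logic Programs from One Noisy Trajectory in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuum logic programs model a dynamical system by rules whose conditions and conclusions are intervals. The existing algorithm for learning them assumes discrete time and is exponential in the number of variables. We learn such programs from one trajectory in continuous time, where updates are asynchronous and a fixed fraction of them are uniform noise. The program must be *functional* (each state determines one conclusion per variable) and *separated* (its levels and conclusions respect a fixed spacing). Rules may overlap and have any length, and no bound on in-degree or mixing time is needed. For $n$ variables, $s$ rules per variable and resolution $1/G$, the algorithm outputs levels and rules with prediction error $\varepsilon$ in time $N^{O(\log\log N)}$, where $N=nsG/\varepsilon$. When rules have at most $k$ conditions, it recovers the dynamics exactly in time $k^{O(k)}G^{O(1)}n^2\log n$. If the bodies are also disjoint and the conclusions leave part of each cell unused, $k^{O(k)}$ improves to $2^{O(k)}$, with tables as output. With synchronous transitions or widely spaced snapshots, exact recovery is as hard as learning sparse parities with noise.

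**Keywords:** continuum logic programs, learning from interpretation transition, continuous time, asynchronous dynamics, computational learning theory

## 1 Introduction

A logical model of a regulatory network says at which levels each component acts and how these actions combine. Measurements give neither. They give real values along a trajectory that the system itself chooses. A learner must therefore find both levels and rules from dependent data, without being able to set the state.

Learning from interpretation transition (LFIT) [10] infers a logic program from observed transitions, and covers several discrete update semantics [15]. Ribeiro et al. [16] extended it to real values by introducing continuum logic programs and the algorithm ACEDIA, which needs no prior discretization. Their time bound has the number $n$ of variables in the exponent, and their experiments stop at nine variables. They name efficiency and continuous time as the next goals.

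In this paper we show that continuous time is itself a route to efficiency. We consider noisy asynchronous trajectories of programs that are functional and separated (Definitions 1–3). With the noise rate and the separation fixed, we prove the following.

- Every such program can be learned from one trajectory in time $N^{O(\log\log N)}$. The output is a continuum logic program, and its accuracy does not depend on where a later trajectory starts (Corollary 1).
- If rules have at most $k$ conditions, the dynamics are recovered exactly in time $k^{O(k)}G^{O(1)}n^2\log n$ (Theorems 2 and 3).
- If the bodies are also disjoint and each cell contains enough values that only noise can produce, $2^{O(k)}$ replaces $k^{O(k)}$. This is polynomial time for rules of logarithmic length (Theorem 4).
- For $k=\lceil\log_2 n\rceil$, exact recovery from synchronous data needs time $n^{\Omega(\log n)}$ under the usual conjecture on sparse parities (Theorem 5).

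Exhaustive methods for Boolean networks [1] and continuous-time Bayesian networks [13] take time $n^{\Theta(k)}$. For our class, the best earlier bound we know is $N^{O(\log N)}$, obtained by trying all bodies of logarithmic length as in [19]. The closest work is that of Gaitonde, Moitra and Mossel [8]. Building on [5], they learn Markov random fields from their dynamics in time $O(n^2\log n)$, but for bounded degree. Here a variable with rules of length $k$ may have $2^k-1$ regulators. Finding the regulators and then enumerating bodies still costs $2^{\Omega(k^2)}$.

Bshouty et al. [7] learn DNF from the uniform random walk, which has no feedback, and their hypothesis is not a rule set. With queries, one can learn functions with a small DNF and a small CNF [6], and shallow decision trees under smooth distributions [2]. Queries also allow proper learning of decision trees in almost polynomial time under the uniform distribution [3]. Smoothed analysis avoids queries for perturbed product distributions [11]. Our learner is passive, its levels are unknown, and its inputs are produced by the unknown program.

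Section 2 defines the model and the learning operations. Section 3 gives the algorithm, its guarantees and the lower bounds. Full proofs are in the appendices.

## 2 Continuum Logic in Continuous Time

Section 2.1 describes programs and their trajectories. Section 2.2 shows how a passive observer can evaluate short experiments, and identifies the ones that guide specialization.

### 2.1 Programs and Trajectories

Let $\mathcal V$ be a set of $n\ge2$ variables. A *state* is a point $x\in[0,1[^{\mathcal V}$. Fix an integer $G$, and call each interval $[i/G,(i+1)/G[$ a *bin*. Following [16], a *rule for $v$* has the form
$$v^I\leftarrow\bigwedge_{u\in\mathcal V}u^{I_u}.$$
Here each interval is a nonempty union of consecutive bins. The rule has *head* $I$. It *tests* $u$ if $I_u\ne[0,1[$, and its *length* is the number of variables it tests. It *matches* $x$ if $x_u\in I_u$ for all $u$. A *program* is a set of rules.

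**Definition 1 (Functional program).** A program is *functional* if, for all $x$ and $v$, some rule for $v$ matches $x$ and all such rules have the same head. This head is written $H_v(x)$.

Functional programs are complete and strongly consistent in the sense of [16].

**Definition 2 (Separated program).** The *levels of $u$ for $v$* are the endpoints in $]0,1[$ of the conditions on $u$ in the rules for $v$. They cut $[0,1[$ into *cells*. Let $\gamma$ be a positive multiple of $1/G$. The program is *$\gamma$-separated* if:

1. every cell has length at least $\gamma$;
2. distinct heads for the same variable differ by at least $\gamma$ in some endpoint;
3. no head meets $[0,\gamma[$.

A variable may have unrelated levels for different targets, and $G$ may be much larger than $1/\gamma$. Condition 3 says that the range of the noise extends below that of the heads.

*Example 1.* The following rules for $w$ satisfy both definitions with $\gamma=1/5$, and the first two overlap:
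$$w^{[0.2,0.6[}\leftarrow u^{[0,0.6[},\qquad w^{[0.2,0.6[}\leftarrow v^{[0,0.8[},\qquad w^{[0.6,1[}\leftarrow u^{[0.6,1[}\wedge v^{[0.8,1[}.$$
Up to rescaling and endpoint conventions, the case study of [16] is also of this kind.

**Definition 3 (Trajectory).** Fix $0<\eta\le1/2$ and any initial state. Each variable $v$ is updated at the times of its own independent Poisson clock of rate 1. With probability $\eta$ the update is a *shock*, and the new value is uniform in $[0,1[$. Otherwise it is uniform in $H_v(x)$, where $x$ is the current state. The state at time $t$ is $X_t$.

The learner observes $(X_t)_{t\le T}$. Values are continuous, so it sees every update, but it is not told which ones are shocks. It knows $n,G,\gamma,\eta$ and a bound $s$ on the number of rules per variable. From now on $P$ is functional and $\gamma$-separated, and
$$p=\eta\gamma.$$

**Proposition 1.** *Let $t\ge1$. From any initial state:*

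1. *given $j$ variables and an interval of length at least $\gamma$ for each, $X_t$ lies in all of them with probability at least $(p/2)^j$;*
2. *the probability that no rule for $v$ of length at most $k$ matches $X_t$ is at most $se^{-pk/2}$.*

*Proof sketch.* Consider the last update of each variable. □

The next proposition is the classical passage from certificates to decision trees [4,12]. A tree for $v$ queries cells for $v$, and queries each variable at most once on a path. Trees occur only in the analysis.

**Proposition 2.** *For all $v$ and $K\ge1$, there is a decision tree of depth at most $2K^2$ that outputs a head for $v$ and agrees with $H_v$ on every state matched by a rule for $v$ of length at most $K$.*

### 2.2 Learning Operations

In this subsection every $H_u$ is assumed to have a decision tree of depth at most $D$, with $D\geq1$.

**Definition 4 (Experiment).** An *experiment* of length $\ell$ consists of a sequence of variables $w_1,\dots,w_\ell$ and a *payoff* $F(x,y_1,\dots,y_\ell)\in[-1,1]$. Starting from $x$, update $w_1,\dots,w_\ell$ in order and update nothing else. Let $Y_1,\dots,Y_\ell$ be the new values. The *value* of the experiment is $\Phi(x)=\mathbb E\,F(x,Y_1,\dots,Y_\ell)$.

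Waiting for an experiment to occur undisturbed takes time about $n^\ell$. The following theorem removes $n$ from this cost.

**Theorem 1 (Passive evaluation).** *For each experiment and integer $L\ge1$ there is a statistic $Z$, computed from $X_t$ and the updates of $w_1,\dots,w_\ell$ in $]t,t+1]$, such that*
$$\big|\mathbb E[Z\mid X_t=x]-\Phi(x)\big|\le2^{1-L},\qquad |Z|\le e\,2^L(24D\ell^2L)^\ell .$$

*Proof sketch.* Let the other variables move. The expected payoff is analytic in the duration of the experiment, on a disc that does not depend on $n$. Extrapolate to duration zero. □

The proof combines the graphical construction of Harris [9] with Richardson extrapolation, used as in zero-noise extrapolation [17].

Fix a target $v$ and write $H=H_v$. Observing an update of $v$ changes $v$, which may regulate itself. The next definition erases this side effect.

**Definition 5 (Moves, readings, comparisons).** A *move* of $u$ to an interval is one update of $u$, required to land in that interval. A *reading at $c$* is three updates of $v$. The first must land in $c$, the second gives the result, and the third must land in $[0,\gamma[$. The payoff is zero if any requirement fails.

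The *comparison* of two pairs of results $(Y_1,Y_2)$ and $(Y_1',Y_2')$ is
$$\int_0^1\big(\mathbf 1[Y_1\le t]-\mathbf 1[Y_1'\le t]\big)\big(\mathbf 1[Y_2\le t]-\mathbf 1[Y_2'\le t]\big)\,dt .$$
To compare a pair with an interval $I$, replace both primed indicators by $\eta t+(1-\eta)F_I(t)$. Here $F_I$ is the uniform distribution function on $I$.

**Proposition 3.** *Condition on all requirements being met and on the values of the constrained updates. The results are then independent. A comparison between heads $I$ and $I'$ has mean*
$$\Delta(I,I')=(1-\eta)^2\int_0^1(F_I-F_{I'})^2\in[0,1].$$
*This is zero if $I=I'$, and at least $\lambda^3/12$ if some endpoint differs by at least $\lambda$.*

The learner will *declare* some of the levels for $v$. The declared levels cut each axis into *zones*, which are unions of cells. An *assignment* $a$ gives a zone to each variable of some set. We write $x\in a$ if $x$ lies in these zones, and $x[a]$ for $x$ with these variables set to the left endpoints of their zones. Fix a zone $c$ of $v$ and let
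$$g(x)=H(x[v\to c]).$$

**Definition 6 (Critical block).** A *block* $\beta=(B,a,a')$ consists of a set $B\subseteq\mathcal V\setminus\{v\}$ and two assignments on $B$ with $a_u\ne a'_u$ for all $u\in B$. Its size is $|B|$. It is *critical at $x$* if
$$g(x[a])\ne g(x[a][u\to a'_u])\quad\text{for every }u\in B.$$

Critical blocks play the role of minimal sensitive blocks [12]. They can be counted by an encoding in the style of Razborov [14].

**Proposition 4.** *At any state, at most $(D/\gamma^2)^b$ blocks of size $b$ are critical.*

*Proof sketch.* Every variable of a critical block lies on the decision path of $x[a]$. □

This is why specialization is cheap. A body that is too general can be extended by a block that is critical at many of its counterexamples. Only $(kD/p)^{O(b)}$ blocks of size $b$ can compete with that one, and choosing it gains $b$ conditions.

## 3 ACTIA

We now present **ACTIA**, the Asynchronous Continuous-Time Inference Algorithm. We then give a faster method for disjoint bodies and compare both with lower bounds.

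### 3.1 Algorithm

The algorithm takes a length $k\ge1$ and a failure probability $\delta\le1/2$. If every rule is known to have length at most $k$, set $K=k$. Otherwise set
$$K=\lceil C(k/p)^2\ln(nsG/\delta)\rceil$$
for a large absolute constant $C$. The other parameters are
$$D=2K^2,\quad Q=G(K/p)^k,\quad \tau=\frac1{(k+1)D},\quad \kappa=\frac{(p\tau/2)^{k+1}}e,$$
$$\alpha=\frac{(\eta/G)^{10}}{12G^3},\quad \omega=\frac{p^{11}\gamma^3}{12},\quad \vartheta=\frac\alpha2\Big(\frac p2\Big)^{2k},\quad M=\Big\lceil\frac{8kD}{\gamma^3\omega^2}\Big\rceil,$$
$$\zeta=\frac{\kappa\,\omega^{k+1}\vartheta}{32}\Big(\frac\gamma{2k}\Big)^k,\qquad \xi=\frac{\zeta\gamma\alpha\kappa}{6(k+1)}.$$

From time 1 on, cut the trajectory into periods of length 3. For $j\in\{0,1,2\}$, define a distribution $\mu_j$ as follows: choose a period uniformly, and run the dynamics afresh from its first state for time $1+j\tau$. To *estimate an experiment under $\mu_j$*, compute the statistic of Theorem 1 at offset $1+j\tau$ in each period, with $L=\lceil\log_2(4/\xi)\rceil$, and average. Three kinds of experiment are used.

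- **Level experiment** for $u$ and a point $\theta$ between adjacent bins $J^-,J^+$. Move $u$ to $J^-$ and take two readings at the bin that initially contained $x_v$. Do the same with $J^+$. The payoff is the comparison of the two pairs. If $u=v$, instead take two readings at $J^-$ and two at $J^+$.
- **Block experiment** for $\beta$. Move each $u\in B$ to $a_u$. Then, for each $u\in B$ in turn, take two readings at $c$, move $u$ to $a'_u$, take two more, and move $u$ back to $a_u$. The payoff is the product of the $|B|$ comparisons. Let $\hat\sigma(\beta)$ be its estimate under $\mu_1$ with the extra factor $\mathbf 1[x\in a]$.
- **Rule experiment** for an assignment $\rho$, an interval $I$ and a block $\beta$. Take two readings at $c$, then run the block experiment. Multiply the block payoff by $\mathbf 1[x\in\rho]$ and by the comparison of the first pair with $I$. Let $\hat w(\rho,I,\beta)$ be its estimate under $\mu_0$. For the empty block, write $\hat\nu(\rho,I)$.

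**ACTIA**

- **INPUT:** a trajectory, and $k,\delta$.
- For each variable $v$:
  1. *Levels.* Declare $(u,\theta)$ if its level estimate under $\mu_1$ or $\mu_2$ exceeds $\xi$.
  2. *Blocks.* For each zone $c$ of $v$, build a list $\mathcal L_c$. Start from the empty block and extend kept blocks by one variable at a time, up to size $k$. Keep $\beta$ if $\hat\sigma(\beta)\ge2\zeta$.
  3. *Rules.* For each zone $c$ and each interval of bins $I$, call **specialize**$(\emptyset)$.
- **OUTPUT:** the set $\hat P$ of emitted rules.

**specialize**$(\rho)$

- If $\hat\nu(\rho,I)\le\vartheta$, emit $v^I\leftarrow v^c\wedge\bigwedge_u u^{\rho_u}$ and return.
- For $b=1,\dots,k-|\rho|$:
  - Rank by $\hat w(\rho,I,\cdot)$ the blocks of size $b$ in $\mathcal L_c$ that use no variable of $\rho$.
  - For each of the $M^b$ highest blocks $(B,a,a')$, call **specialize**$(\rho\cup a)$.

**Theorem 2 (ACTIA soundness and completeness).** *Let $P$ be functional and $\gamma$-separated. Given a trajectory of duration $T=Q^{O(1)}\ln(n/\delta)$, the following holds with probability at least $1-\delta$. For every $v$ and every state $z$ matched by a rule of $P$ for $v$ of length at most $k$:*

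- *some rule of $\hat P$ for $v$ matches $z$;*
- *every rule of $\hat P$ for $v$ that matches $z$ has head $H_v(z)$.*

*In particular, if all rules of $P$ have length at most $k$, then $\hat P$ is functional and has exactly the dynamics of $P$.*

**Theorem 3 (ACTIA complexity).** *On the same event, ACTIA performs $n^2Q^{O(1)}\ln(n/\delta)$ operations. All hidden constants are absolute.*

Arithmetic, comparisons and exponentials of real numbers count as one operation each. By Proposition 1, long rules are rarely needed, so taking $k=\lceil(2/p)\ln(s/\varepsilon)\rceil$ gives the following.

**Corollary 1.** *Fix $\eta,\gamma,\delta$, let $0<\varepsilon\le1/2$, and put $N=nsG/\varepsilon$. For any functional $\gamma$-separated program, with rules of any length, ACTIA uses duration and time $N^{O(\log\log N)}$. With probability at least $1-\delta$, its output satisfies the following. For a new trajectory from any state, any $t\ge1$ and any $v$, it gives exactly the head $H_v(X_t)$ with probability at least $1-\varepsilon$.*

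### 3.2 Disjoint Bodies

The $\log\log N$ in the exponent can be removed for short rules with disjoint bodies, such as the branches of a shallow decision tree, when some shocks can be recognized by their value.

**Theorem 4.** *Let $P$ be functional and $\gamma$-separated, and assume that:*

1. *all rules have length at most $k$;*
2. *no state is matched by two rules for the same variable;*
3. *every cell of every variable $u$ contains a set of measure at least $\gamma$ that meets no head for $u$.*

*Then all the functions $H_v$ can be recovered exactly, with probability at least $1-\delta$, from duration $(Gp^{-k})^{O(1)}\ln(n/\delta)$ and in time $n^2(Gp^{-k})^{O(1)}\ln(n/\delta)$. The output represents each $H_v$ by sums of tables on at most $k+1$ variables, rather than by rules.*

*Proof sketch.* Isolate one term of a polynomial expansion by taking differences in one variable after another. Each difference requires stillness only from the variables of the terms that survived the earlier ones. Many such variables make the step expensive, but they also guarantee a choice that eliminates many terms. The costs telescope. □

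Growing monomials through nonzero derivatives is a standard query technique [2]. The nested time windows in the proof make it work passively and under feedback.

### 3.3 Evaluation

We assess these bounds against lower bounds. In the *sparse parity problem*, one receives uniform vectors $z\in\{0,1\}^n$, each labelled by the parity of an unknown set of $k$ coordinates. Labels are flipped independently at a constant rate below $1/2$, and the task is to find the set. For $k=\lceil\log_2n\rceil$, the best known algorithms take time $n^{\Theta(\log n)}$ [18], which is conjectured to be necessary.

**Theorem 5.** *Both statements below hold already for programs satisfying the hypotheses of Theorem 4.*

1. *Let $\gamma\le1/4$, $4\mid G$ and $n>k$. Exact recovery with probability $2/3$ needs duration at least $p^{-k}/3$.*
2. *Fix $\eta$, and let $G=4$, $\gamma=1/4$ and $k=\lceil\log_2n\rceil$. Suppose exact recovery with probability $2/3$ is possible in time $n^{o(\log n)}$ from either a synchronous trajectory, where each step updates all variables, or snapshots of the asynchronous trajectory taken $\ln^2n$ apart. Then sparse parity with noise rate $\eta/(4-2\eta)$ can be solved in time $n^{o(\log n)}$.*

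So the dependence on $k$ in Theorem 4 is optimal up to a constant in the exponent. Under the conjecture, neither algorithm has a counterpart for synchronous or coarsely sampled data.

## 4 Conclusions

For functional, separated programs, one noisy trajectory in continuous time suffices to learn levels and rules together in almost polynomial time. Two facts make this possible. Short experiments can be evaluated passively at a cost independent of the size of the network. Specialization by critical blocks then costs only a polylogarithmic factor per condition.

The results have limits. The exponents are large, the algorithms have not been implemented, and the output program need not be minimal. Programs with nested heads, which [16] allows, are covered only through an equivalent functional program, and that program may be much larger. We leave open the direct treatment of nested heads, and polynomial time for all functional programs.

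## A Appendix: Proofs of Section 2

Each ring of a clock carries an independent *mark*: a shock indicator and a uniform number that places the new value. The initial state and the marked clocks determine the trajectory.

**Proof of Proposition 1.** Take a window of length $t'\le1$ and a set of measure at least $\gamma$. The event that $u$ is updated in the window, and that its last update there is a shock into the set, has probability at least
$$(1-e^{-t'})p\ge pt'/2.\tag{1}$$
These events depend only on the marked clocks, so they are independent across variables. Taking $t'=1$ proves part 1.

Every variable tested by a rule has a cell that violates the rule. A rule of length above $k$ therefore matches $X_t$ with probability at most $(1-p/2)^k$. Some rule always matches, so a union bound gives part 2. □

**Proof of Proposition 2.** Call a rule for $v$ of length at most $K$ *open* if it is consistent with the answers so far. If all open rules have the same head, output it. If none is open, output any head for $v$. Otherwise choose two open rules with different heads, and query the at most $2K$ unqueried variables they test.

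Any open rule differs in head from one of these two. By functionality, the two rules of that pair have disjoint conditions on some variable. This variable was unqueried, because both rules were open. So each round queries a new variable of every open rule. After $K$ rounds all open rules match the state, and hence share a head. A matching rule always stays open, which proves correctness. □

**Proof of Theorem 1.** Let $W=\{w_1,\dots,w_\ell\}$. For $z>0$, let $E_z$ be the event that the updates of $W$ in $]t,t+z]$ are exactly $w_1,\dots,w_\ell$, in order. Then
$$\Pr(E_z)=e^{-|W|z}z^\ell/\ell!.$$
Put $\varphi(z)=\mathbb E[F\mid E_z,\,X_t=x]$.

Rescale the window to length 1. The conditional law of the marked clocks of $W$ no longer depends on $z$. The other clocks are independent with rate $z$.

Evaluate the $\ell$ updates recursively by following their decision trees. When a tree first asks for a variable outside $W$, reveal the whole marked clock of that variable. The requested value of any variable is either its value in $x$ or the result of an earlier update, which is evaluated in the same way. Suppose this reveals $i$ clocks outside $W$, with $j$ rings in total. At most $\ell+j$ updates were evaluated, so $i\le D(\ell+j)$.

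A revealed clock with $j'$ rings has density $z^{j'}e^{-z}$ with respect to a measure independent of $z$. Hence there are coefficients $|a_{ij}|\le b_{ij}$, zero unless $i\le D(\ell+j)$, such that for all $z>0$
$$\varphi(z)=\sum_{i,j}a_{ij}z^je^{-iz},\qquad \sum_{i,j}b_{ij}z^je^{-iz}=1.$$

Let $r=1/(6D\ell)$. For complex $|z|\le r$ and $i\le D(\ell+j)$,
$$|z^je^{-iz}|\le (2r)^je^{-2ri}\cdot2^{-j}e^{3ri}\le\sqrt e\,(2r)^je^{-2ri},$$
because $3ri\le(1+j)/2$. So $\varphi$ extends analytically to this disc, with $|\varphi|\le2$. Moreover $\varphi(0)=\Phi(x)$, since the probability of an outside update tends to zero with $z$.

Cauchy's estimate gives $|\varphi^{(L)}|\le2\,L!\,(2/r)^L$ on $[0,r/2]$. With step $q=r/(4L)$, the $L$-th finite difference therefore satisfies
$$\Big|\varphi(0)-\sum_{i=1}^L(-1)^{i-1}\binom Li\varphi(iq)\Big|\le2\,L!\,(2q/r)^L\le2^{1-L}.$$
Define
$$Z=\sum_{i=1}^L(-1)^{i-1}\binom Li\frac{\mathbf 1[E_{iq}]\,F}{\Pr(E_{iq})}.$$
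Its mean is the sum above. Its bound follows from $\Pr(E_{iq})\ge q^\ell/(e\,\ell!)$ and $1/q=24D\ell L$. □

**Proof of Proposition 3.** No head meets $[0,\gamma[$. The third update of a reading therefore succeeds exactly when its mark is a shock into that interval. Neither this event nor any later state depends on the result of the reading. The conditioning thus leaves the marks of the results independent, with their original laws.

A result obtained under head $I$ has distribution function $\eta t+(1-\eta)F_I(t)$, which gives the formula for $\Delta$. Suppose $I$ starts at $y$ and $I'$ starts at $y+\lambda$ or later. On $[y,y+\lambda]$ we have $F_{I'}=0$ and $F_I(t)\ge t-y$. Hence $\Delta\ge\frac14\cdot\lambda^3/3$. Right endpoints are symmetric. □

**Proof of Proposition 4.** If $\beta$ is critical, the path that computes $g(x[a])$ queries every variable of $B$. Record the $b$ positions of these queries, and the two zones $a_u,a'_u$ at each. This record determines $\beta$: follow the tree, using the recorded zone $a_u$ at the recorded positions and $x[v\to c]$ elsewhere. There are at most $D^b\gamma^{-2b}$ records. □

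## B Appendix: Proofs of Section 3

### B.1 Proof of Theorems 2 and 3

**Reduction to trees.** Consider the auxiliary process that follows $P$ until time 1, and follows the trees of Proposition 2 afterwards. Define the $\mu_j$ for this process.

Every experiment has length at most $15k+6$, and $1/\xi=Q^{O(1)}$. Also $(\ln Q)^k\le k!\,Q\le Q^2$. The statistics of Theorem 1 are therefore bounded by $Q^{O(1)}$.

Even with arbitrary intervals of bins as zones, there are only $(nG)^{O(k)}$ experiments. Condition each statistic on the past at the start of its period. The average of these conditional means is within $\xi/2$ of $\int\Phi\,d\mu_j$. Apply Azuma's inequality and a union bound. For $T=Q^{C_1}\ln(n/\delta)$ with a suitable absolute $C_1$, every estimate is within $\xi$ of $\int\Phi\,d\mu_j$, except with probability $\delta/3$. Except with a further probability $\delta/3$, no variable is updated more than $3T$ times.

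If all rules have length at most $K$, the auxiliary process is the true one. Otherwise, drive both by the same marked clocks. By Proposition 1 they separate before time $T$ with probability at most $nTse^{-pK/2}$. Write $\Lambda=\ln(nsG/\delta)$. Then
$$pK/2\ge Ck^2\Lambda/(2p),\qquad \ln(3nTs/\delta)=O(\ln C)\cdot k^2\Lambda/p.$$
So this probability is at most $\delta/3$ when $C$ is large.

Assume that none of the three failures occurs. From now on, $H$ is the tree for $v$. It depends only on cells, outputs heads of $P$, and agrees with every rule of length at most $k$. The remaining argument is deterministic and holds whatever the first states of the periods are.

**Lemma 1.** *Let $|S|\le k+1$ and let $\mathcal E$ be a set of states. Suppose that for each $z\in\mathcal E$, the cells of $z$ on $S$ and on at most $1/\tau$ other variables force membership in $\mathcal E$. Let $\mathcal E^S$ be the set of states that agree outside $S$ with a member of $\mathcal E$. Then $\mu_{j+1}(\mathcal E)\ge\kappa\,\mu_j(\mathcal E^S)$ for $j=0,1$.*

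*Proof.* Start at $x\in\mathcal E^S$, choose a corresponding $z$, and run for time $\tau$. With probability at least $1/e$, none of the other forcing variables is updated. Independently, by (1), each $u\in S$ ends with a shock into the cell of $z_u$ with probability at least $p\tau/2$. □

Call $x$ *$S$-regular* if, among the states that agree with $x$ outside $S$, the value of $H$ depends only on the zones.

**Lemma 2.** *Every declared point is a level. If $|S|\le k+1$, the states that are not $S$-regular have measure at most $\zeta/3$ under both $\mu_0$ and $\mu_1$.*

*Proof.* Let $\mathcal E_{u,\theta}$ be the set of states at which putting $u$ in $J^-$ and putting it in $J^+$ give different heads. The level experiment has at most ten requirements, each met with conditional probability at least $\eta/G$. By Proposition 3, its value is at least $\alpha$ on $\mathcal E_{u,\theta}$ and zero elsewhere. So declared points are levels, and an undeclared point has $\mu_j(\mathcal E_{u,\theta})\le2\xi/\alpha$ for $j=1,2$.

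If $x$ is not $S$-regular, two settings of $S$ in the same zones give different heads. Pass from one to the other a bin at a time. Some step changes the head, so $x\in\mathcal E^S_{u,\theta}$ for an undeclared level $\theta$ of some $u\in S$. There are at most $(k+1)/\gamma$ such levels. Membership in $\mathcal E_{u,\theta}$ is forced by two decision paths, so Lemma 1 applies. The total measure is at most $\frac{k+1}\gamma\cdot\frac{2\xi}{\alpha\kappa}=\zeta/3$. □

**What the estimates measure.** Fix $c,\rho,I$, and define
$$\sigma(\beta)=\mu_1\{x\in a:\ \beta\text{ is critical at }x\},\qquad \nu=\mu_0\{x\in\rho:\ g(x)\ne I\},$$
$$w(\beta)=\mu_0\{x\in\rho:\ g(x)\ne I,\ \beta\text{ is critical at }x\}.$$

At a $(B\cup\{v\})$-regular state, the heads that are read do not depend on where the moves land within their zones. By Proposition 3, the value of the block experiment is then its success probability times a product of factors $\Delta$. Each variable of $B$ contributes eleven requirements, each of probability at least $p$. Its factor $\Delta$ is zero or at least $\gamma^3/12$. For $b=|B|$, the value thus lies in $[\omega^b,1]$ if $\beta$ is critical, and is zero otherwise.

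The first pair of readings in a rule experiment adds four requirements and the factor $\Delta(g(x),I)$. If $g(x)\ne I$, these multiply the lower bound by at least $\alpha$, and by at least $\omega$ when $I$ is a head for $v$. Irregular states change the resulting bounds by at most $2\zeta/3$, and $\xi\le\zeta/3$. Therefore
$$\omega^b\sigma(\beta)-\zeta\le\hat\sigma(\beta)\le\sigma(\beta)+\zeta,\tag{2}$$
$$\alpha\nu-\zeta\le\hat\nu\le\nu+\zeta,\tag{3}$$
and, when $I$ is a head for $v$,
$$\omega^{b+1}w(\beta)-\zeta\le\hat w(\beta)\le w(\beta)+\zeta.\tag{4}$$
Proposition 4 gives
$$\sum_{|\beta|=b}\sigma(\beta)\le(D/\gamma^2)^b,\qquad\sum_{|\beta|=b}w(\beta)\le\nu\,(D/\gamma^2)^b.\tag{5}$$

**Soundness.** Suppose the rule given by $(c,\rho,I)$ matches $z$, and so does a rule $R\in P$ for $v$ of length at most $k$ with a different head. Consider the states that share the cells of $z$ on the variables of $\rho$ and $R$ other than $v$. By (1) they have $\mu_0$-measure at least $(p/2)^{2k}$. At each of them that is $\{v\}$-regular, $g$ equals the head of $R$. So $\nu\ge(p/2)^{2k}-\zeta$. By (3), $\hat\nu\ge2\vartheta-2\zeta>\vartheta$, and the rule is not emitted.

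**Completeness.** Let $R\in P$ be a rule for $v$ of length at most $k$ that matches $z$, and let $I$ be its head. Let $c$ be the zone of $z_v$. Let $A$ be the set of variables other than $v$ tested by $R$, and let $\rho^*$ assign to them the zones of $z$.

We show that a call with $\rho\subseteq\rho^*$ that does not emit makes a call with a strictly larger part of $\rho^*$. It follows that some part of $\rho^*$ is emitted, and that rule matches $z$. So assume $\hat\nu>\vartheta$. By (3), $\nu\ge\vartheta/2$.

*A useful block exists.* Let $x\in\rho$ be $(A\cup\{v\})$-regular with $g(x)\ne I$. Setting the variables of $A$ outside $\rho$ according to $\rho^*$ makes $g$ equal to $I$. Choose an inclusion-minimal subset $B$ of these variables with that effect. It is nonempty. Let $a$ be $\rho^*$ restricted to $B$, and let $a'$ give the zones of $x$ on $B$. By minimality and regularity, $(B,a,a')$ is a block and is critical at $x$.

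These states $x$ have measure at least $\nu/2$. At most $(k/\gamma)^b$ blocks of size $b$ arise in this way. Since $\sum_{b\ge1}2^{-b}=1$, one such block $\beta$, of some size $b$, satisfies
$$w(\beta)\ge\frac\nu2\Big(\frac\gamma{2k}\Big)^b,\qquad\text{and hence}\qquad\kappa\,\omega^{k+1}w(\beta)\ge8\zeta.\tag{6}$$

*It is in the list.* Apply Lemma 1 with $S=B$ to the event that defines $\sigma(\beta)$. Membership is forced by the cells on $B$ and on $b+1$ decision paths. We obtain $\sigma(\beta)\ge\kappa w(\beta)$.

At a $(B\cup\{v\})$-regular state of this event, every restriction $\beta'$ of $\beta$ is also critical. So $\sigma(\beta')\ge\kappa w(\beta)-\zeta$. By (2) and (6), $\hat\sigma(\beta')\ge6\zeta$. All nonempty restrictions of $\beta$ pass the test, so $\beta\in\mathcal L_c$.

*It is ranked high enough.* Let $\beta''$ have size $b$ and $\hat w(\beta'')\ge\hat w(\beta)$. By (4) and (6),
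$$w(\beta'')\ge\omega^{b+1}w(\beta)-2\zeta\ge\frac{\omega^{b+1}\nu}4\Big(\frac\gamma{2k}\Big)^b.$$
By (5), the number of such blocks is at most
$$\frac4\omega\Big(\frac{2kD}{\gamma^3\omega}\Big)^b\le M^b.$$
Thus **specialize**$(\rho\cup a)$ is called. This proves Theorem 2.

**Complexity.** A kept nonempty block has $\sigma\ge\zeta$, so (5) gives $|\mathcal L_c|=Q^{O(1)}$. Steps 1 and 2 therefore use $nQ^{O(1)}$ estimates for each $v$.

A sequence of block sizes with sum $j$ accounts for at most $M^j$ calls, and there are at most $2^j$ such sequences. Each pair $(c,I)$ thus gives at most $2(2M)^k=Q^{O(1)}$ calls. Each estimate scans the updates of $O(k)$ variables and costs $TQ^{O(1)}$ operations. Summing over $v$ proves Theorem 3. □

### B.2 Proof of Theorem 4

Every body has volume at least $\gamma^k$, so we may take $s=\lfloor\gamma^{-k}\rfloor$. Put $m=2^ks$ and $d=ks+1$. In this proof, *polynomial* means $(Gp^{-k})^{O(1)}$.

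**Preparation.** Take $K=k$. Membership in a nonempty set $\mathcal E_{u,\theta}$ is forced by the cells of at most $2k$ variables, so its $\mu_1$-measure is at least $(p/2)^{2k}$. Run Step 1 of ACTIA with $\alpha(p/2)^{2k}/3$ in place of $\xi$. It declares exactly the points with $\mathcal E_{u,\theta}\ne\emptyset$. Each $H_v$ then depends only on zones.

Call a bin $J$ *free* for $u$ if it meets no head for $u$. Consider one update of $u$ with payoff $\mathbf 1[Y\in J]-\eta/G$. Its mean under $\mu_1$ is zero if $J$ is free, and at least $(p/2)^k/(2G)$ otherwise. All these experiments have length at most 14, so Theorem 1 evaluates them at polynomial cost.

In each zone, *reserve* the leftmost $\gamma G$ free bins. An update lands in this reserved set exactly when it is a shock into it, which has probability $p$.

**Components.** Fix $v$, a zone $c$ of $v$, and $h\in\{1,2\}$. Let $\mathcal R$ be the set of variables other than $v$ with a declared level, so $|\mathcal R|\le ks$. If $H_v(x[v\to c])=[i/G,j/G[$, put
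$$f(x)=i+j\quad(h=1),\qquad f(x)=i^2+ij+j^2\quad(h=2).$$
These two integers determine the head, so it suffices to learn $f$. For an update $Y$ under that head,
$$\psi(Y)=G^h\big((h+1)Y^h-\eta\big)/(1-\eta)$$
has mean $f(x)$.

For an integer-valued function $\phi$ of the zones of $\mathcal R$, define
$$\phi_A(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\phi(x^B),$$
where $x^B$ equals $x$ on $B$ and $0$ elsewhere. Then $\phi=\sum_A\phi_A$, and $\phi_A$ vanishes when some variable of $A$ is in its lowest zone.

Call $A$ a *support* if $\phi_A\not\equiv0$. Call $\phi$ *sparse* if each support lies within the variables tested by one rule for $v$. There are at most $m$ such sets. Since bodies are disjoint, $f$ is a linear combination of their indicators, and is therefore sparse.

Call $S$ *alive* if it lies in a support, and let
$$U(S)=\{u\notin S:\ S\cup\{u\}\text{ is alive}\}.$$
For an assignment $a$ of non-lowest zones to $S$, put
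$$\partial_a\phi(x)=\sum_{A\supseteq S}\phi_A(x[a]).$$
For sparse $\phi$ this function is sparse and depends only on $U(S)$. It is nonzero for some $a$ exactly when $S$ is alive. To see this, take a minimal support containing $S$ and set all variables outside it to $0$. If $S$ is a maximal support, $\partial_a\phi$ is the constant $\phi_S(a)$.

**Plans.** A *plan* for $\phi$ is a sequence $(u_1,U_1),\dots,(u_j,U_j)$, with $j\le k$ and distinct $u_i\in\mathcal R$, such that
$$\mathcal R\supseteq U_1\supseteq\dots\supseteq U_j,\qquad U_i\supseteq U(\{u_1,\dots,u_{i-1}\}).$$
Put $r_i=\max(1,|U_i|/k)$, $\tau_i=r_i^{-2}$ and $\tau_0=0$. The *cost* of the plan is $W=\prod_i r_i$.

Let $S=\{u_1,\dots,u_j\}$, fix $a$ as above, and let $t_1=t_0+\tau_j$. For $B\subseteq S$, let $E_B$ be the event that, for each $i$, during $]t_1-\tau_i,t_1]$:

- no variable of $U_i\setminus S$ is updated;
- $u_i$ is updated, and its last update lands in the reserved part of $a_{u_i}$ if $u_i\in B$, or of its lowest zone if $u_i\notin B$.

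**Lemma 3.** *The events $E_B$ are disjoint and have the same known probability $\pi_0\ge(p/15)^kW^{-2}$. Given $X_{t_0}=x$,*
$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\mathbb E[\phi(X_{t_1})\mid E_B]=\partial_a\phi(x).$$

*Proof.* Each $E_B$ is an intersection of conditions on separate marked clocks. The second condition, over all $i$, has probability $\prod_i(1-e^{-\tau_i})p\ge(p/2)^kW^{-2}$. The first has probability $e^{-\Sigma}$, where
$$\Sigma=\sum_i|U_i\setminus S|(\tau_i-\tau_{i-1})\le k\sum_i\tau_i^{-1/2}(\tau_i-\tau_{i-1})\le k\int_0^1t^{-1/2}dt=2k.$$
This gives the bound on $\pi_0$.

For the identity, treat each support $A$ separately. If $A\supseteq S$, the variables of $A\setminus S$ do not move after $t_0$. The term $\phi_A$ contributes $\phi_A(x[a])$ for $B=S$ and zero otherwise.

If $A\not\supseteq S$, let $i$ be the first index with $u_i\notin A$. Then $A\setminus S\subseteq U_i$. On $E_B$, the value $\phi_A(X_{t_1})$ is therefore determined by $B\cap A$ and $X_{t_1-\tau_i}$. Whether $u_i\in B$ affects only the condition on the clock of $u_i$ after time $t_1-\tau_i$. It does not affect the conditional law of $X_{t_1-\tau_i}$. The terms for $B$ and $B\triangle\{u_i\}$ cancel. □

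**Lemma 4.** *Let $\phi\not\equiv0$ be sparse. Some plan with $U_i=U(\{u_1,\dots,u_{i-1}\})$ and cost at most $m$ ends at a maximal support. Moreover, from any initial state, $\mathbb E\,\phi(X_1)^2\ge\lambda_0:=(p/30)^km^{-2}$.*

*Proof.* Let $m(S)$ count the supports containing $S$. Then $\sum_{u\in U(S)}m(S\cup\{u\})\le k\,m(S)$. While $U(S)\ne\emptyset$, add the $u\in U(S)$ that minimizes $m(S\cup\{u\})$. This divides $m(S)$ by at least $\max(1,|U(S)|/k)$. The count starts at most $m$ and ends at least 1, so $W\le m$.

For this plan, choose $a$ with $|\phi_S(a)|\ge1$ and take $t_1=1$. Lemma 3 and Cauchy–Schwarz give $\sum_B\mathbb E[\phi(X_1)^2\mid E_B]\ge2^{-k}$. Multiplying by $\pi_0$ proves the bound. □

**Trials.** Let $\hat f$ be the sum of the components of $f$ found so far, and let $\phi=f-\hat f$. A *trial* is the window $]t_0,t_1]$ of a plan, followed by a window of length $1/d$. It succeeds if some $E_B$ occurs and, in the second window:

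- no variable of $\mathcal R$ is updated;
- $v$ is updated exactly twice, first into the reserved part of $c$ and then to a value $Y$.

These two conditions have a known probability $\pi_1\ge p/(6d^2)$, independently of the past. The score of the trial is
$$Z=(-1)^{|S\setminus B|}\big(\psi(Y)-\hat f(X_{t_1})\big)$$
on success, and $0$ otherwise. It is polynomially bounded. With $\pi=\pi_0\pi_1$, Lemma 3 gives $\mathbb E[Z\mid X_{t_0}=x]=\pi\,\partial_a\phi(x)$.

Let $Z'$ be the score of a second trial that starts when the first ends. A successful first trial leaves $U(S)$ unchanged, so
$$\mathbb E[ZZ'\mid X_{t_0}=x]=\pi^2\big(\partial_a\phi(x)\big)^2.$$
Precede each pair of trials by one unit of waiting, and apply Lemma 4 to $\partial_a\phi$. Given the past before the wait, the mean of $ZZ'$ is zero if $\partial_a\phi\equiv0$, and at least $\pi^2\lambda_0$ otherwise.

For a plan of polynomial cost, averaging $ZZ'$ for each of the at most $\gamma^{-k}$ assignments $a$ therefore decides whether $S$ is alive. If $S$ is a maximal support, averaging $Z/\pi$ and rounding gives $\phi_S$ exactly.

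**Search.** Stop if $\emptyset$ is not alive. Otherwise explore alive sets by increasing size. Keep for each set the cheapest plan found, and discard plans of cost above $m$.

To compute $U(S)$ when $|S|<k$, test each $S\cup\{u\}$ with the plan of $S$ extended by $(u,U_j)$, or by $(u,\mathcal R)$ if $S=\emptyset$. This plan costs at most $ms$. Then offer the extension by $(u,U(S))$ to each alive $S\cup\{u\}$. When $|S|=k$, we have $U(S)=\emptyset$.

At most $m$ sets are explored, and Lemma 4 shows that a maximal support is reached. Add its component to $\hat f$ and repeat. After at most $m$ rounds, $\hat f=f$.

In an error-free run, an estimate is determined by $v,c,h$, the set of components already removed, the sequence $u_1,\dots,u_j$, the assignment $a$, and its type. The logarithm of the number of possibilities is $\ln n$ plus a polynomial. By Azuma's inequality, a duration of polynomial times $\ln(n/\delta)$ makes all these estimates, and those of the preparation, accurate with probability $1-\delta/2$. The number of updates is bounded as in B.1. The preparation uses $n^2$ times polynomially many estimates, and the search uses $n$ times polynomially many. □

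### B.3 Proof of Theorem 5

**Part 1.** In $P_0$, every variable has the constant head $[3/4,1[$. The program $P_1$ differs only in giving $v$ the head $[1/2,3/4[$ when $k$ other fixed variables all lie in $[0,\gamma[$. This takes $k+1$ disjoint rules.

Start with every variable at $3/4$, and drive both programs by the same marked clocks. At any time, the special rule matches with probability at most $p^k$. The trajectories therefore separate before time $T$ with probability at most $Tp^k$. A learner that succeeds on both with probability $2/3$ requires $Tp^k\ge1/3$.

**Part 2.** Use $n$ input variables with constant head $[1/4,3/4[$, and one more variable $v$. After an update, the bit $z_u=\mathbf 1[x_u\ge1/2]$ of an input is fair. Let $A$ be the hidden set. Give $v$ the head $[1/2,3/4[$ or $[3/4,1[$ according to the parity of $z$ on $A$. These $2^k$ rules satisfy the hypotheses of Theorem 4. Evaluating $H_v$ at $n+1$ states reveals $A$.

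Take a parity example $(z,y)$ with noise rate $\eta/(4-2\eta)$. Draw each input from its update law conditioned on $z_u$. Draw a value for $v$ uniformly in $[0,1/2[$ with probability $\eta/2$, and otherwise uniformly in the head named by $y$. This value lies in the wrong head with probability $\eta/4$. It thus has exactly the law of an update of $v$ at those inputs. Starting from the zero state, each example supplies the inputs at one step and the value of $v$ at the next. This simulates the synchronous trajectory exactly.

In the stationary asynchronous process, the inputs are independent and follow their update law. With probability $1/(k+1)$, the last update of $v$ is more recent than the last updates of all variables of $A$. Then $v$ has its update law at the current inputs. Otherwise $v$ read a fair bit that has since been overwritten, so the parity it read is independent of the current inputs. To sample the stationary state, keep $y$ with probability $1/(k+1)$, replace it by a fair bit otherwise, and proceed as above.

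Between two snapshots, suppose every input is updated in the first half of the interval and $v$ is updated in the second half. The new snapshot then does not depend on the old one. This event fails with probability at most $(n+1)e^{-(\ln^2n)/2}$. Hence $n^{o(\log n)}$ snapshots are within total variation distance $o(1)$ of independent stationary samples.

In both cases, the assumed learner finds $A$ with probability at least $2/3-o(1)$ in time $n^{o(\log n)}$. □
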